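\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal symmetrized $M$-functionals of scatter\\ of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
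\maketitle

\begin{abstract}
Symmetrization of order $k$ applies an $M$-functional of scatter to the sample covariance matrices of all $k$-tuples of observations in $\R^q$. With the usual loss functions, the breakdown point tends to zero as $k$ grows. We show that this is caused by the loss and not by the symmetrization. For all $k,q\ge2$ we find the largest breakdown point attainable with an equivariant, geodesically convex loss with bounded slopes, and a loss which attains it. The maximum equals $1-q^{-1/q}\sim\log(q)/q$ for $k=q$, tends to $1/5$ for $k=2q\to\infty$, and tends to $1/2$ for $k\to\infty$. For $k\le q$ the same loss also minimizes, among smooth scale-invariant losses, the maximal asymptotic variance over all elliptical distributions. The minimax value is $2k/(2k-1)$ times the variance of Tyler's estimator with known center. In particular, the efficiency of D\"umbgen's estimator relative to Tyler's has infimum $3/4$ in every dimension.
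\end{abstract}

\tableofcontents

\section{Introduction}

Multivariate $M$-estimators of scatter go back to Maronna (1976). They are affine equivariant and smooth, and for a given center they minimize a criterion which is convex along the geodesics of the cone of positive definite matrices, see Auderset et al.\ (2005) and Wiesel (2012). Their best known weakness is a breakdown point of at most $1/q$ in dimension $q$ (Maronna, 1976; Stahel, 1981; Tyler, 1986). Tyler's (1987) estimator attains this bound. It also minimizes the maximal asymptotic variance over all elliptical distributions.

The center need not be known if one works with pairwise differences, as in D\"umbgen (1998) and Sirki\"a et al.\ (2007). For Tyler's functional this lowers the breakdown point to $1-\sqrt{1-1/q}$, see D\"umbgen and Tyler (2005). D\"umbgen, Pauly and Schweizer (2015), cited below as DPS, extended the construction from pairs to $k$-tuples. For independent $X_1,\ldots,X_k$ with distribution $P$ on $\R^q$ they consider
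\[
Q^k(P):=\LL\bigl(S(X_1,\ldots,X_k)\bigr),\qquad
S(x_1,\ldots,x_k):=\frac1{k-1}\sum_{i=1}^k(x_i-\bar x)(x_i-\bar x)^\top,
\]
and minimize the integral with respect to $Q^k(P)$ of a loss built from $\tr(\Sigma^{-1}M)$. They suggest trying $k\ge3$ and prove existence, uniqueness and asymptotic normality.

We ask how much robustness can be obtained from $Q^k(P)$ by convex minimization. One would expect large $k$ to be harmful, because a fraction $\eps$ of outliers affects a fraction $1-(1-\eps)^k$ of the tuples. For the losses of DPS this is true, both for the breakdown point and for the worst asymptotic variance. The conclusion is reversed if one uses the \emph{null spaces} of the sample covariance matrices when $k\le q$, and their \emph{inverses} when $k>q$. We prove that the resulting functional has the largest possible breakdown point for every $k$ and $q$. For $k\le q$ we prove that it is minimax with respect to variance as well. Thus both optimality properties of Tyler's functional have exact counterparts of higher order.

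Several ingredients are known. $M$-estimation of scatter from random subspaces is treated by Auderset et al.\ (2008) and Ciobotaru and Mazza (2018); there the subspaces themselves are the observations. Hyperplanes through data points underlie the interdirections of Randles (1989) and the sign covariance matrix of Ollila et al.\ (2003). Relying on the small fraction of uncontaminated tuples is the idea of the scale estimator $Q_n$ of Rousseeuw and Croux (1993). Breakdown point $1/2$ has long been available from nonconvex criteria, see Rousseeuw (1985), Davies (1987) and, for pairwise differences, Roelant et al.\ (2009). Likewise, Hettmansperger and Randles (2002) combine Tyler's equation with an equation for the center, but not through a convex criterion. The closest predecessor of our results is the formula of D\"umbgen and Tyler (2005), which is the case $k=2$ of Theorem~\ref{thm:BP}(b). To our knowledge the sharp variance bound is new even for $k=2$.

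Section~\ref{sec:Losses} introduces the class of losses and the one which turns out to be optimal. Breakdown points are treated in Section~\ref{sec:BP} and asymptotic variances in Section~\ref{sec:Var}. Section~\ref{sec:Proofs} contains the proofs.

\paragraph{Notation}
Throughout, $k,q\ge2$ and $r:=\min(k-1,q)$. If $k\le q$, we put $m:=q-r=q-k+1$. The letters $\Sigma$, $A$ and $B$ denote positive definite, symmetric and nonsingular $q\times q$ matrices, respectively, and $M$ denotes a positive semidefinite matrix of rank at most $r$. We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $e_i$ for the standard basis vectors, and $\one:=\sum_ie_i$. Inequalities between matrices refer to the Loewner order, and $a^\pm:=\max(\pm a,0)$. A distribution on $\R^q$ is \emph{smooth} if it gives mass zero to each affine hyperplane. In that case $S(X_1,\ldots,X_k)$ has rank $r$ almost surely.

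\section{Convex losses for sample covariance matrices}
\label{sec:Losses}

\subsection{Definitions and basic properties}

\begin{Definition}[Convex loss]
A measurable real function $h(\Sigma,M)$ is a \emph{convex loss} if, for some constant $C$ and all $\Sigma,M,A,B$,
\begin{itemize}
\item[(L1)] $h(B\Sigma B^\top,BMB^\top)-h(BB^\top,BMB^\top)=h(\Sigma,M)$,
\item[(L2)] $t\mapsto h(B\exp(tA)B^\top,M)$ is convex,
\item[(L3)] $|h(\exp(A),M)|\le C\|A\|$.
\end{itemize}
It is \emph{scale-invariant} if $h(c\Sigma,M)=h(\Sigma,M)$ for all $c>0$. We put
\[
L_h(\Sigma,P):=\int h(\Sigma,M)\,Q^k(P)(dM)
\]
and denote by $\bSigma_h(P)$ the minimizer of $L_h(\cdot,P)$, if it exists and is unique. For scale-invariant $h$ we impose $\det\Sigma=1$.
\end{Definition}

By (L1), $\bSigma_h$ is affine equivariant, up to the normalization in the scale-invariant case. So at an elliptical distribution it is a multiple of the scatter parameter. Condition (L3) makes $L_h(\cdot,P)$ finite and continuous for every $P$.

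\begin{Example}[Trace losses]
\label{ex:trace}
The losses of DPS are
\[
h(\Sigma,M)=\rho(\tr(\Sigma^{-1}M))-\rho(\tr M)+\log\det\Sigma
\]
with positive, non-decreasing $\psi(s):=s\rho'(s)$. They satisfy (L1--3) if $\psi(\infty)<\infty$, and then we call them \emph{trace losses}. The choice $\rho(s)=q\log s$, with $h(\Sigma,0):=0$, is the \emph{generalized Tyler loss}.
\end{Example}

For $M$ of rank $r$ let $\xi(\Sigma,M)\in\R^r$ contain the logarithms of the nonzero eigenvalues of $\Sigma^{-1}M$ in decreasing order.

\begin{Lemma}[Spectral form]
\label{lem:spectral}
For every convex loss $h$ there are a constant $c_o$ and a permutation invariant, convex, Lipschitz continuous function $\phi:\R^r\to\R$ such that
\begin{equation}
\label{eq:spectral}
h(\Sigma,M)=\phi(\xi(\Sigma,M))-\phi(\xi(I_q,M))+c_o\log\det\Sigma
\end{equation}
for all $M$ of rank $r$. If $k>q$, one may take $c_o=0$. If $k\le q$, then $\phi$ is non-decreasing in each argument.
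\end{Lemma}

\subsection{The dual loss}

A gross outlier inflates a sample covariance matrix in one direction, and a trace loss then assigns the whole weight of the tuple to this direction. In the inverse matrix the outlier merely deletes one direction. This suggests the following definition.

\begin{Definition}[Dual loss]
For $\tau\ge q$ let $h_\tau(\Sigma,M):=\tau\,\ell(\Sigma,M)-\log\det\Sigma$ with
\[
\ell(\Sigma,M):=
\begin{cases}
\displaystyle\log\frac{1+\tr(\Sigma M^{-1})}{1+\tr(M^{-1})}&\text{if $M$ is nonsingular},\\[2.5ex]
\displaystyle\frac{\log\det(N^\top\Sigma N)}{\dim\ker M}&\text{otherwise},
\end{cases}
\]
where the columns of $N$ are an orthonormal basis of $\ker M$.
\end{Definition}

Property (L1) is elementary, and (L3) holds because $|\ell(\exp(A),M)|\le\|A\|$. By the Cauchy--Binet formula, $\ell(B\exp(tA)B^\top,M)$ is a positive multiple of the logarithm of a nonnegative combination of exponential functions of $t$. This gives (L2).

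\paragraph{Orders $k\le q$}
Here we take $\tau=q$, so the loss is scale-invariant. If the columns of $N_1$ are an orthonormal basis of the range of $M$, then $\det(N^\top\Sigma N)=\det(\Sigma)\det(N_1^\top\Sigma^{-1}N_1)$. Hence for smooth $P$ we obtain the Grassmannian $M$-functional of Auderset et al.\ (2008), applied to the direction of the affine hull of $X_1,\ldots,X_k$. For $k=2$ this is D\"umbgen's (1998) functional. For $k=q$ it is the inverse of Tyler's functional of the normal vector to the hyperplane through $X_1,\ldots,X_q$.

\paragraph{Orders $k>q$}
For smooth $P$ we obtain the inverse of the functional of DPS with $\rho(s)=\tau\log(1+s)$, applied to the distribution of $S(X_1,\ldots,X_k)^{-1}$. The constant $\tau$ is chosen in the next section.

\section{Breakdown points}
\label{sec:BP}

The breakdown point $\eps^*(h,P)$ is the supremum of all $\eps\in[0,1)$ with the following property: The matrices $\bSigma_h((1-\eps)P+\eps H)$, with $H$ an arbitrary distribution on $\R^q$, are well-defined and lie in a compact set of positive definite matrices. Here $\sup\emptyset:=0$.

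For $k\le q$ we define
\[
\eps_{k,q}:=1-\Bigl(1-\frac{k-1}q\Bigr)^{1/k},\qquad \tau_{k,q}:=q .
\]
For $k\ge q$ let $\eps_{k,q}\in(0,1/2)$ be the unique solution $\eps$ of
\begin{equation}
\label{eq:eps}
\sum_{c=0}^{q-1}\binom kc\Bigl(\frac\eps{1-\eps}\Bigr)^{k-c}=q-1,
\end{equation}
and let $\tau_{k,q}:=(1-\eps_{k,q})^{-k}$. The two definitions agree for $k=q$. From now on, $h_*$ is the dual loss with $\tau=\tau_{k,q}$.

\begin{Theorem}[Maximal breakdown point]
\label{thm:BP}
Let $P$ be smooth.

\noindent\textbf{(a)} Every convex loss $h$ satisfies $\eps^*(h,P)\le\eps_{k,q}$.

\noindent\textbf{(b)} The dual loss satisfies $\eps^*(h_*,P)=\eps_{k,q}$.

\noindent\textbf{(c)} Every trace loss $h$ satisfies $\eps^*(h,P)\le1-(1-1/q)^{1/k}$.
\end{Theorem}

In high dimensions there is a phase transition at $k/q=1$.

\begin{Corollary}
\label{cor:BP}
\textbf{(a)} $\max_{k\le q}\eps_{k,q}=\eps_{q,q}=1-q^{-1/q}$. This exceeds $1/q$ for all $q\ge4$.

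\noindent\textbf{(b)} If $q\to\infty$ and $q/k\to\lambda\in(0,1)$, then
\[
\frac{\eps_{k,q}}{1-\eps_{k,q}}\ \to\ (1-\lambda)\lambda^{\lambda/(1-\lambda)} .
\]

\noindent\textbf{(c)} If $q$ is fixed and $k\to\infty$, then $\eps_{k,q}\to1/2$.
\end{Corollary}

Some breakdown points are listed in the following table.
\[
\begin{array}{l|cccccc}
q&2&3&5&10&20&\to\infty\\\hline
\text{Tyler, known center}&0.500&0.333&0.200&0.100&0.050&0\\
\text{best trace loss of any order}&0.293&0.184&0.106&0.051&0.025&0\\
\text{dual loss, }k=q&0.293&0.307&0.275&0.206&0.139&0\\
\text{dual loss, }k=2q&0.375&0.364&0.330&0.284&0.251&0.2
\end{array}
\]

\begin{Remark}[Computation]
The empirical criterion has $\binom nk$ terms, so in practice one would use an incomplete $U$-statistic, as D\"umbgen and Nordhausen (2022) do for $k=2$. We do not analyze such approximations. At the breakdown point, the fraction of uncontaminated tuples is $m/q\ge1/q$ if $k\le q$, but it is exponentially small in $q$ if $k=2q$. Thus Corollary~\ref{cor:BP}(b) should not be read as a statement about fast algorithms.
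\end{Remark}

\begin{Remark}[Block independence]
For $k\ge3$ we do not claim that $\bSigma_{h_*}$ has the block independence property. It can be enforced by applying $\bSigma_{h_*}$ to $\LL(X_1-X_2)$, see Section~2 of DPS. By Theorem~\ref{thm:BP}(b), the breakdown point is then at least $1-\sqrt{1-\eps_{k,q}}$.
\end{Remark}

\section{Asymptotic variances}
\label{sec:Var}

In this section $k\le q$. A convex loss is called \emph{regular} if it is scale-invariant and if, for $M$ of rank $r$, the function $A\mapsto h(\exp(A),M)$ is twice continuously differentiable, with second derivatives bounded near $0$ uniformly in $M$. Both $h_*$ and the generalized Tyler loss are regular.

By equivariance, elliptical distributions without an atom at the center may be reduced to the class $\PP_o$ of spherically symmetric $P$ with $P(\{0\})=0$. These are smooth. Let $\Psi(M)$ be the negative gradient of $A\mapsto h(\exp(A),M)$ at $0$. It is bounded, orthogonally equivariant and has trace zero. With $T(x):=\|x\|^{-2}xx^\top-q^{-1}I_q$, orthogonal invariance of $P\in\PP_o$ yields
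\begin{align*}
\Ex\,\Psi(S(x,X_2,\ldots,X_k))&=\gamma(\|x\|)\,T(x),\\
L_h(\exp(A),P)&=d_h\|A\|_F^2/2+o(\|A\|^2)\qquad(\tr A=0,\ A\to0)
\end{align*}
for a bounded function $\gamma$ and a number $d_h\ge0$, both depending on $h$ and $P$. Given independent observations $X_1,\ldots,X_n\sim P$, let $\widehat\Sigma_n$ minimize $\sum_{i_1<\cdots<i_k}h(\Sigma,S(X_{i_1},\ldots,X_{i_k}))$ subject to $\det\Sigma=1$.

\begin{Proposition}[Linear expansion]
\label{prop:CLT}
Let $h$ be regular, $P\in\PP_o$ and $d_h>0$. Then $\widehat\Sigma_n$ is well-defined with asymptotic probability one, and
\[
\sqrt n\log\widehat\Sigma_n=\frac{q+2}{\sqrt n}\sum_{i=1}^nW(\|X_i\|)\,T(X_i)+o_p(1),
\qquad W:=\frac{k\gamma}{(q+2)d_h}.
\]
\end{Proposition}

Tyler's estimator with known center has this expansion with $W\equiv1$ (Tyler, 1987; DPS, Section~6.4). Since $\|X_1\|$ and $T(X_1)$ are independent, the asymptotic covariance of $\widehat\Sigma_n$ is that of Tyler's estimator multiplied by
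\[
V(h,P):=\Ex\,W(\|X_1\|)^2 .
\]
We put $V(h,P):=\infty$ if $d_h=0$.

\begin{Theorem}[Minimax variance]
\label{thm:Var}
Let $2\le k\le q$. Then
\[
\min_{h\ \mathrm{regular}}\ \sup_{P\in\PP_o}V(h,P)\ =\ \sup_{P\in\PP_o}V(h_*,P)\ =\ \frac{2k}{2k-1}.
\]
For $h_*$ one has $0\le W\le k/(k-1)$ for all $P\in\PP_o$. For the generalized Tyler loss, $\sup_{P\in\PP_o}V(h,P)\ge k^2/(2k-1)$.
\end{Theorem}

For $k=2$ this is a sharp bound in the style of Hodges and Lehmann (1956): the efficiency of D\"umbgen's estimator relative to Tyler's is never below $3/4$. For $k=q$ the bound is $1-1/(2q)$. At Gaussian distributions the dual estimator is better than Tyler's:

\begin{Proposition}[Gaussian distributions]
\label{prop:Gauss}
For $2\le k\le q$ and $P=\mathcal N_q(0,I_q)$,
\[
V(h_*,P)\ \le\ \frac{q+2(1-1/k)^2}{q+2}\ <\ 1 .
\]
\end{Proposition}

For instance, if $k=q=10$, the dual estimator needs no center, has about twice the breakdown point of Tyler's estimator, and has at least $95\%$ of its efficiency throughout the elliptical model.

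\section{Auxiliary results and proofs}
\label{sec:Proofs}

\subsection{Proofs for Section~\ref{sec:Losses}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:spectral}]
By (L1) it suffices to consider $M_o:=\diag(I_r,0)$. The group $\mathcal G:=\{B:BM_oB^\top=M_o\}$ consists of the nonsingular block upper triangular matrices whose upper left $r\times r$ block is orthogonal. For $B\in\mathcal G$, (L1) says that
\[
h(B\Sigma B^\top,M_o)=h(\Sigma,M_o)+\chi(B),\qquad\chi(B):=h(BB^\top,M_o).
\]
So $\chi:\mathcal G\to\R$ is a continuous homomorphism. It vanishes on commutators and on compact subgroups, whence $\chi(B)=c_o\log\det(BB^\top)$ for some $c_o$. If $r=q$, we may take $c_o=0$.

For $t\in\R^r$ let $\Delta_t:=\diag(e^{-t_1},\ldots,e^{-t_r},1,\ldots,1)$ and $\phi(t):=h(\Delta_t,M_o)+c_o\sum_it_i$. By (L1--3), $\phi$ is permutation invariant, convex and Lipschitz continuous. Block elimination shows that every $\Sigma$ equals $B\Delta_tB^\top$ with $B\in\mathcal G$ and $t=\xi(\Sigma,M_o)$. This proves \eqref{eq:spectral}.

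Now let $r<q$ and $\Sigma_s:=\Delta_t^{1/2}\exp\bigl(s(e_1e_q^\top+e_qe_1^\top)\bigr)\Delta_t^{1/2}$. The determinant of $\Sigma_s$ is constant, and the upper left block of $\Sigma_s^{-1}$ is $\diag(e^{t_1}\cosh s,e^{t_2},\ldots,e^{t_r})$. Hence the even function $s\mapsto\phi(t+e_1\log\cosh s)$ is convex, and thus non-decreasing on $[0,\infty)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:BP}}

For $\phi$ as in \eqref{eq:spectral} let $\phi_\infty(b):=\lim_{t\to\infty}\phi(tb)/t$. This function is sublinear and permutation invariant, and $\phi(x+b)-\phi(x)\le\phi_\infty(b)$ for all $x,b$. Moreover,
\begin{equation}
\label{eq:slope}
\phi(x_n)-\phi(x_n-b)\to\phi_\infty(b)\qquad\text{if } t_n\to\infty\text{ and }x_n/t_n\to b .
\end{equation}
Indeed, for $t_n\ge1$ convexity gives the lower bound $(\phi(x_n)-\phi(x_n-t_nb))/t_n$, which tends to $\phi_\infty(b)$ by Lipschitz continuity. We also need an elementary fact about points of different orders of magnitude.

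\begin{Lemma}
\label{lem:graded}
Let $y_{ni}=\sigma_{ni}(z_i+o(1))$ for $1\le i<k$, where $\sigma_{n1}\ge\cdots\ge\sigma_{n,k-1}>\sigma_{nk}:=0$ and $z_1,\ldots,z_r$ are linearly independent. Let $S_n:=S(y_{n1},\ldots,y_{n,k-1},0)$ and $i\le r$. Then the $i$-th largest eigenvalue of $S_n$ is of exact order $\sigma_{ni}^2$. If $\sigma_{n,i+1}/\sigma_{ni}\to0$, the span of the first $i$ eigenvectors converges to $\mathrm{span}(z_1,\ldots,z_i)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:graded}]
Up to factors bounded away from $0$ and $\infty$, $u^\top S_nu$ equals $\sum_j(u^\top y_{nj})^2$. For unit vectors $u\in\mathrm{span}(z_1,\ldots,z_i)$ this is at least of order $\sigma_{ni}^2$. For unit vectors $u\perp y_{n1},\ldots,y_{ni}$ it is $O(\sigma_{n,i+1}^2)$, also for $i=0$. The Courant--Fischer theorem gives the first claim. The projection of a vector of the second kind onto the first $i$ eigenvectors therefore has norm $O(\sigma_{n,i+1}/\sigma_{ni})$, which gives the second claim.
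\end{proof}

In a $k$-tuple drawn from $(1-\eps)P+\eps H$, let $J\sim\mathrm{Bin}(k,\eps)$ be the number of points drawn from $H$, called outliers. We write $c:=k-J$ and $p:=\Pr(J=0)=(1-\eps)^k$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:BP}(a) and (c)]
Suppose that $0<\eps<\eps^*(h,P)$. Put $\alpha:=\phi_\infty(e_1)$ and $\beta:=\phi_\infty(-e_1)$. If $k\le q$, then $\alpha>0$, because otherwise $\phi$ would be constant. If $k>q$, then $\alpha+\beta>0$, because otherwise $\phi$ would be affine. In both excluded cases $L_h(\Sigma,P)$ would be a multiple of $\log\det\Sigma$, and $\bSigma_h(P)$ would not be defined.

For any $\Sigma$ let
\[
\Sigma':=\Sigma+(e-1)\,\frac{e_1e_1^\top}{e_1^\top\Sigma^{-1}e_1}.
\]
Then $\Sigma'\ge\Sigma$, $\det\Sigma'=e\det\Sigma$ and $e_1^\top\Sigma'^{-1}e_1=e^{-1}e_1^\top\Sigma^{-1}e_1$. For $M$ of rank $r$, the vector $s:=\xi(\Sigma,M)-\xi(\Sigma',M)$ has nonnegative components. By the determinant formula for rank one updates, $\sum_is_i\le1$, with equality if $r=q$.

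We use two sequences of smooth contaminations $H_n$. In both cases we pass to a subsequence along which $\Sigma_n:=\bSigma_h((1-\eps)P+\eps H_n)$ has a positive definite limit. The tuples for different $n$ are built from the same random variables. Their sample covariance matrix is $S_n$, and we put $\xi_n:=\xi(\Sigma_n,S_n)$ and $s_n:=\xi_n-\xi(\Sigma_n',S_n)$. All increments of $\phi$ below are uniformly bounded, so Fatou's lemma applies. Let $B_n:=\diag(n,1,\ldots,1)$, $\tilde S_n:=B_n^{-1}S_nB_n^{-1}$ and $x^\perp:=x-e_1e_1^\top x$. The vectors $G,G_1,G_2,\ldots$ are independent and standard Gaussian.

\smallskip\noindent\emph{Step 1: Outliers along a line.}
Let $H_n:=\LL(B_nG)$. Then $\tilde S_n$ converges to the sample covariance matrix $\tilde S$ of $c$ points $X_i^\perp$ and $J$ points $G_i$. Suppose that $J\ge1$. Then almost surely $\tilde S$ has rank $r$ and $\tilde S_{11}>0$. Since $S_n/n^2\to\tilde S_{11}e_1e_1^\top$,
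\[
\exp(\xi_{n1})\sim n^2\tilde S_{11}\,e_1^\top\Sigma_n^{-1}e_1,
\]
and likewise for $\Sigma_n'$. Hence $s_{n1}\to1$, and so $s_n\to e_1$. The other components of $\xi_n$ are bounded: from below because $B_n\ge I_q$, and from above because the compression of $S_n$ to the orthogonal complement of $e_1$ does not depend on $n$. Now \eqref{eq:slope} yields
\begin{equation}
\label{eq:explode}
\phi(\xi_n-s_n)-\phi(\xi_n)\to-\alpha\qquad\text{almost surely on }\{J\ge1\}.
\end{equation}

Suppose that $\phi$ is non-decreasing. Then the left hand side of \eqref{eq:explode} is nonpositive on $\{J=0\}$. We compare $\Sigma_n$ with $e^{-1/q}\Sigma_n'$, which has the same determinant. The factor $e^{-1/q}$ increases $\phi$ by at most $\phi_\infty(\one)/q$. Since $\Sigma_n$ is a minimizer,
\[
(1-p)\alpha\le\phi_\infty(\one)/q .
\]
If $k\le q$, then $\phi_\infty(\one)\le(k-1)\alpha$, which proves (a) in this case. A trace loss of any order has the form \eqref{eq:spectral} with $c_o=1$ and the non-decreasing function $\phi(t)=\rho(\sum_ie^{t_i})$. Here $\phi_\infty(\one)=\alpha=\psi(\infty)$, which proves (c).

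From now on let $k>q$ and $c_o=0$. On $\{J=0\}$ the left hand side of \eqref{eq:explode} is at most $\phi_\infty(-s_n)\le\beta$. Comparing $\Sigma_n$ with $\Sigma_n'$ gives $(1-p)\alpha\le p\beta$, that is,
\begin{equation}
\label{eq:first}
\alpha\le p(\alpha+\beta).
\end{equation}

\noindent\emph{Step 2: A tight and distant cluster.}
Let $H_n:=\LL\bigl(B_n(e_1+\exp(-n^U)G)\bigr)$ with $U$ uniform on $(1,2)$ and independent of $G$. We compare $\Sigma_n$ with $e^{-1}\Sigma_n'$. For every tuple,
\[
\phi(\xi_n+\one-s_n)-\phi(\xi_n)\le\alpha\sum_i(1-s_{ni})=(q-1)\alpha .
\]
Suppose that $c\le q-1$. Number the outliers such that $\delta_{nj}:=\exp(-n^{U_j})$ decreases in $j$. We multiply all points by $B_n^{-1}$ and subtract the last outlier. The other points become
\[
X_i^\perp-e_1+o(1)\quad(1\le i\le c),\qquad\delta_{nj}(G_j+o(1))\quad(1\le j<J).
\]
The first $q$ of the vectors $X_i^\perp-e_1$ and $G_j$, call them $z_1,\ldots,z_q$, are almost surely linearly independent. So Lemma~\ref{lem:graded} applies to $\tilde S_n$. Passing from $\tilde S_n$ to $S_n$ changes the logarithms of the eigenvalues by $O(\log n)$. Hence
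\[
\xi_n/t_n\to-e_q\qquad\text{with }t_n:=-2\log\delta_{n,q-c}.
\]
Moreover, $\tilde S_n^{-1}/\tr(\tilde S_n^{-1})\to uu^\top$ for a unit vector $u\perp z_1,\ldots,z_{q-1}$. Since $e_1^\top z_1\ne0$, the vector $w:=u^\perp$ is nonzero, and $S_n^{-1}/\tr(\tilde S_n^{-1})\to ww^\top$. Now $\exp(-\xi_{nq})$ is the largest eigenvalue of $\Sigma_nS_n^{-1}$, and $w^\top\Sigma_n'w=w^\top\Sigma_nw$. Thus $s_{nq}\to0$. By \eqref{eq:slope} with $b=-e_q$,
\begin{align*}
\phi(\xi_n+\one-s_n)-\phi(\xi_n)
&\le\phi(\xi_n+e_q)-\phi(\xi_n)+\alpha\sum_{i<q}(1-s_{ni})+o(1)\\
&\to-\beta+(q-2)\alpha .
\end{align*}
Since $\Sigma_n$ is a minimizer, $\Pr(c\le q-1)(\alpha+\beta)\le(q-1)\alpha$. Together with \eqref{eq:first} this shows that $\Pr(c\le q-1)/p\le q-1$. The latter ratio is the left hand side of \eqref{eq:eps}, so $\eps\le\eps_{k,q}$.
\end{proof}

For part (b) we bound the loss of a tuple from below, uniformly in its outliers. For $a_1\ge\cdots\ge a_q$ and $0\le j\le k$ let $d(j):=\min(q,\,q-k+j+1)$ and
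\[
\Lambda_j(a):=
\begin{cases}
m^{-1}\sum_{i=1}^ma_{\min(j,k-1)+i}&\text{if }k\le q,\\[1ex]
1_{[j<q]}\,a_{j+1}^+-1_{[j>k-q]}\,a_{d(j)}^-&\text{if }k>q.
\end{cases}
\]

\begin{Lemma}
\label{lem:uniform}
Let $P$ be smooth and $\eta>0$. There is a constant $C$ such that
\[
\Ex\,\ell\bigl(\exp(A),S(X_1,\ldots,X_{k-j},y_1,\ldots,y_j)\bigr)\ge\Lambda_j(a)-\eta\|A\|-C
\]
for all $j$, all $y_1,\ldots,y_j\in\R^q$ and all $A$, where $a$ is the vector of ordered eigenvalues of $A$.
\end{Lemma}

\begin{Lemma}
\label{lem:binomial}
Let $\eps<\eps_{k,q}$. There is a number $\kappa>0$ such that
\[
F(a):=\tau_{k,q}\,\Ex\Lambda_J(a)-\sum_ia_i\ \ge\ \kappa\max_i|a_i|
\]
for all $a_1\ge\cdots\ge a_q$, where $\sum_ia_i=0$ is required if $k\le q$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:uniform}]
Write $\Sigma:=\exp(A)$, $c:=k-j$, $d:=d(j)$, and $S$ for the sample covariance matrix. Let $S_o:=(k-1)^{-1}(c-1)S(X_1,\ldots,X_c)$, with $S_o:=0$ if $c\le1$. Then $S-S_o$ is positive semidefinite with rank at most $j$. If $c\le q$, let $\Pi$ be the projection onto the first $d$ eigenvectors of $A$. For $0<\delta<1$ let $E_\delta$ be the event that $\|S_o\|\le1/\delta$ and
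\[
\begin{cases}
S\ge\delta I_q&\text{if $k>q$ and $c\ge q$},\\
S_o+\Pi\ge\delta I_q&\text{otherwise}.
\end{cases}
\]

We claim that $\Pr(E_\delta)\to1$ as $\delta\to0$, uniformly in $A$ and the $y_i$. Let $f(\theta,X_1,\ldots,X_q)$ be continuous in a parameter $\theta$ from a compact set, and almost surely positive for each $\theta$. Then $\Pr(f\le\delta)$ is upper semicontinuous in $\theta$, so it tends to $0$ uniformly by Dini's theorem. In the second case we apply this with $\theta=\Pi$ and $f=\lambda_{\min}(S_o+\Pi)$. Indeed, by smoothness, the range of $\Pi$ and the vectors $X_i-X_1$, $2\le i\le c$, span $\R^q$ almost surely. In the first case let $\theta$ be a unit vector in $\R^{q+1}$, and let $f$ be the smallest singular value of the matrix with columns $\binom{X_1}1,\ldots,\binom{X_q}1,\theta$. Again $f>0$ almost surely. Condition on the $(q+1)$-th point $z$ of the tuple, and take $\theta$ proportional to $\binom z1$. For a unit vector $u$ and a suitable $b\in\R$,
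\[
(k-1)u^\top Su\ge\sum_{i=1}^q(u^\top X_i-b)^2+(u^\top z-b)^2\ge f^2 .
\]
This proves the claim. Since $\ell(\Sigma,S)\ge\Lambda_j(a)-2\|A\|$ in any case, it remains to show that $\ell(\Sigma,S)\ge\Lambda_j(a)-C(\delta)$ on $E_\delta$.

\smallskip\noindent\emph{The case $k\le q$.}
Let $N$ contain an orthonormal basis of $\ker S$, consisting of $m'\ge m$ vectors. Since $S_oN=0$, we have $N^\top\Pi N\ge\delta I_{m'}$. Write $\Pi N=\tilde N(N^\top\Pi N)^{1/2}$, so $\tilde N$ has orthonormal columns in the range of $\Pi$. From $\Sigma\ge\Pi\Sigma\Pi$ and the interlacing theorem,
\[
\det(N^\top\Sigma N)\ge\delta^{m'}\det(\tilde N^\top\Sigma\tilde N)\ge\delta^{m'}\exp(a_{d-m'+1}+\cdots+a_d).
\]
The mean of the last $m'$ of the numbers $a_1,\ldots,a_d$ is at least the mean of the last $m$ of them. The latter is $\Lambda_j(a)$, because $d-m=\min(j,k-1)$.

\smallskip\noindent\emph{The case $k>q$.}
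Put $a_*:=1_{[j<q]}a_{j+1}^+$. Then $\Lambda_j(a)=a_*$ if $c\ge q$. If $c<q$, then $\Lambda_j(a)=\min(a_*,a_d)$, because $d\le j$. In the latter case $\Pi\le e^{-a_d}\Sigma$ implies that
\begin{equation}
\label{eq:key}
\delta I_q\le S+e^{-a_d}\Sigma .
\end{equation}
If $S$ is singular, then $c<q$, and \eqref{eq:key} gives $\ell(\Sigma,S)\ge a_d+\log\delta$.

Now let $S$ be nonsingular and $t:=\tr(\Sigma S^{-1})$. If $j<q$, the span of the first $j+1$ eigenvectors of $A$ contains a unit vector $u$ with $Su=S_ou$. Then $t\ge u^\top\Sigma u/u^\top Su\ge\delta e^{a_{j+1}}$. So $1+t\ge\delta e^{a_*}$ for any $j$. If $c\ge q$, this suffices, because $\tr(S^{-1})\le q/\delta$. If $c<q$, then \eqref{eq:key} yields $\delta\tr(S^{-1})\le q+e^{-a_d}t$, whence
\[
e^{-\ell(\Sigma,S)}\le\frac1\delta\Bigl(\frac{q+1}{1+t}+e^{-a_d}\Bigr)\le\frac{q+2}{\delta^2}\,e^{-\min(a_*,a_d)} .\qedhere
\]
\end{proof}

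\begin{proof}[\bf Proof of Lemma~\ref{lem:binomial}]
Since $F$ is continuous and positively homogeneous, it suffices to show that $F(a)>0$ for $a\ne0$. Let $\omega:=\eps_{k,q}/(1-\eps_{k,q})$.

\smallskip\noindent\emph{The case $k\le q$.}
Here $F$ is linear with $F(\one)=0$, so we need only consider $a=e_1+\cdots+e_d$ with $1\le d<q$. Then $F(a)=q\Pr(J'+K\le d)-d$, where $J':=\min(J,k-1)$ and $K$ is independent and uniform on $\{1,\ldots,m\}$. This is strictly decreasing in $\eps$. So we have to show that it is nonnegative for $\eps=\eps_{k,q}$.

For this $\eps$ the distribution of $J'$ is unimodal. This is trivial if $k=2$. If $k\ge3$, then $(1+\omega)^k=q/m\le k$ implies $\omega<1/2$. Hence $\omega^2+k\omega\le\binom k2$, that is, $\Pr(J'=k-1)\le\Pr(J'=k-2)$, and unimodality is inherited from $J$. Convolution with a log-concave lattice distribution preserves unimodality (Keilson and Gerber, 1971). So $\pi_i:=\Pr(J'+K=i)$, $1\le i\le q$, is a unimodal sequence, and $\pi_1=p/m=1/q$. The numbers $\pi_i-1/q$ are thus first nonnegative and then negative, and they sum to zero. Consequently all their partial sums are nonnegative.

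\smallskip\noindent\emph{The case $k>q$.}
Here $F(a)$ is the sum of a linear function of $(a_i^+)_i$ and a linear function of $(a_i^-)_i$. So we need only consider, for $1\le d\le q$,
\begin{align*}
F(e_1+\cdots+e_d)&=\tau_{k,q}\Pr(J<d)-d,\\
F(-e_{q-d+1}-\cdots-e_q)&=d-\tau_{k,q}\Pr\bigl(k-J\le\min(d,q-1)\bigr).
\end{align*}
Both are strictly decreasing in $\eps$. With $b_j:=\binom kj\omega^j$ and $\bar b_d:=\sum_{c=0}^db_{k-c}$, they are nonnegative for $\eps=\eps_{k,q}$ provided that
\begin{equation}
\label{eq:binomial}
\bar b_d\le d\quad(1\le d<q),\qquad\sum_{j<d}b_j\ge d\quad(1\le d\le q).
\end{equation}
By \eqref{eq:eps}, $\bar b_{q-1}=q-1$. If $q=2$, it only remains to check that $k\omega\ge1$. Otherwise $\omega<1/3$ and $\bar b_1=\omega^{k-2}(\omega^2+k\omega)<1$, a contradiction.

Let $q\ge3$, so $k\ge4$. The sequence $(b_j)$ is unimodal with $b_0=1$, so $\{j:b_j\ge1\}$ is an interval starting at $0$. Further, $b_k+b_{k-1}\le b_{k-2}$, because $\omega<1$ and $1+k\le\binom k2$. Hence in the list
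\[
b_k+b_{k-1},\ b_{k-2},\ \ldots,\ b_{k-q+1}
\]
the terms smaller than $1$ precede all others. The list has mean $1$ and partial sums $\bar b_d$. This proves the first part of \eqref{eq:binomial}. It also shows that $b_{k-q+1}\ge1$, so $b_j\ge1$ for all $j\le k-q+1$.

The partial sums of $(b_j-1)_{j\ge0}$ first increase and then decrease. So the second part of \eqref{eq:binomial} has to be checked only for $d=q$. It is clear if $k-q\ge q$. Otherwise,
\[
\sum_{j<q}b_j=\sum_{j\le k-q}b_j+\bar b_{q-1}-\bar b_{k-q}\ge(k-q+1)+(q-1)-(k-q)=q .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:BP}(b)]
Let $\eps<\eps_{k,q}$. If $k\le q$, we consider only matrices $A$ with trace zero. We condition on the outliers and apply Lemmas~\ref{lem:uniform} and~\ref{lem:binomial} with $\eta=\kappa/(2\tau_{k,q})$. This gives
\[
L_{h_*}\bigl(\exp(A),(1-\eps)P+\eps H\bigr)\ge\kappa\|A\|/2-C'
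\]
with $\kappa$ and $C'$ not depending on $H$. The left hand side is continuous and vanishes at $A=0$. So minimizers exist, and they satisfy $\|A\|\le2C'/\kappa$.

Since $p>0$, uniqueness follows if $t\mapsto\ell(B\exp(t\diag(a))B^\top,S)$ is almost surely strictly convex for $S\sim Q^k(P)$, any fixed $B$ and any $a\ne0$, with $\sum_ia_i=0$ if $k\le q$. For $k>q$ this function is $\log(1+\sum_iw_ie^{ta_i})$ plus a constant, with all $w_i>0$, so the claim holds. For $k\le q$ it equals
\[
m^{-1}\log\sum_{\#I=m}w_I\exp\Bigl(t\sum_{i\in I}a_i\Bigr),
\]
where the $w_I$ are the squared maximal minors of $B^\top N$. They are almost surely positive, because any $m$ columns of $B$ together with the range of $S$ span $\R^q$. The sums $\sum_{i\in I}a_i$ are not all equal, since $1\le m<q$. So the claim holds again. Thus $\eps^*(h_*,P)\ge\eps_{k,q}$, and part (a) gives equality.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:BP}]
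The function $k\mapsto-\log(1-(k-1)/q)$ is convex and increasing and vanishes at $1$, so its ratio to $k$ is increasing. Further, $(1-1/q)^q\ge(3/4)^4>1/q$ for $q\ge4$. This proves (a). For $k>q$ we have
\[
1/2\le b_{k-q+1}=\binom k{q-1}\omega^{k-q+1}\le q-1 .
\]
For $q\ge3$ this was seen in the proof of Lemma~\ref{lem:binomial}, and for $q=2$ it follows from $b_k+b_{k-1}=1$ and $b_k\le b_{k-1}$. Taking roots gives (c) and, with Stirling's formula, (b).
\end{proof}

\subsection{Proofs for Section~\ref{sec:Var}}

Recall that now $r=k-1$ and $m=q-r\ge1$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:CLT}]
For $\tr A=0$ let $F_n(A)$ be the average of $h(\exp(A),S)$ over all $k$-subsets of the sample. Then $-\nabla F_n(0)$ is a $U$-statistic with bounded, centered kernel $\Psi$. By Hoeffding (1948) it equals $kn^{-1}\sum_i\gamma(\|X_i\|)T(X_i)+o_p(n^{-1/2})$. By regularity, dominated convergence and the law of large numbers for $U$-statistics, the Hessian of $F_n$ converges in probability to $d_h$ times the identity, uniformly on $\{\|A\|\le n^{-1/4}\}$. So with asymptotic probability one, $F_n$ has a strict local minimizer of the form $-d_h^{-1}\nabla F_n(0)+o_p(n^{-1/2})$. By (L2) it is the unique global minimizer.
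\end{proof}

The upper bound in Theorem~\ref{thm:Var} rests on an inequality for random affine subspaces.

\begin{Lemma}
\label{lem:distance}
Let $X_1,\ldots,X_k$ be independent and uniformly distributed on spheres around $0$ with fixed radii $R_1,\ldots,R_k>0$. Let $D$ be the distance between $0$ and their affine hull. Then
\[
\frac mq\Bigl(\sum_{i=1}^kR_i^{-2}\Bigr)^{-1}\ \le\ \Ex D^2\ \le\ \frac mq\min_iR_i^2 .
\]
Equivalently, the numbers $w_i:=1-q\,\Ex D^2/(mR_i^2)$ satisfy $0\le w_i\le1$ and $\sum_iw_i\le k-1$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:distance}]
Let $\sum_i\theta_iX_i$ with $\sum_i\theta_i=1$ be the point of the affine hull closest to $0$. It suffices to show that $\theta_1$ is integrable and $0\le w_1\le\Ex(1-\theta_1)$.

We condition on $X_2,\ldots,X_k$. Almost surely their affine hull is $y+\mathbb V$ with a linear space $\mathbb V$ of dimension $k-2$ and $0\ne y\in\mathbb V^\perp$. Note that $\dim\mathbb V^\perp=m+1$. For $x\in\R^q$ with projection $z\ne y$ onto $\mathbb V^\perp$, the point of the affine hull of $x,X_2,\ldots,X_k$ closest to $0$ is
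\[
Y(x)=y+\theta(x)(z-y),\qquad\theta(x):=\frac{y^\top(y-z)}{\|z-y\|^2}=\frac12+\frac{\|y\|^2-\|z\|^2}{2\|z-y\|^2},
\]
and $\theta_1=\theta(X_1)$. Since $\theta$ is homogeneous of degree $-1$ in $z-y$, we have $\mathrm{div}\,Y=m\theta$. Also $x^\top Y(x)=\|Y(x)\|^2$. The field $Y$ is bounded, it is smooth off an affine subspace of codimension at least two, and its divergence is locally integrable. So the divergence theorem applies to the ball of radius $R_1$. With $X_1'$ uniformly distributed on this \emph{ball}, it gives $q\,\Ex\|Y(X_1)\|^2/R_1^2=m\,\Ex\theta(X_1')$. After averaging over $X_2,\ldots,X_k$,
\begin{equation}
\label{eq:ball}
w_1=\Ex\bigl(1-\theta(X_1')\bigr).
\end{equation}

Next, $1-\theta=z^\top\nabla_z\log\|z-y\|$. Let $\mu(t)$ be its mean over the sphere $\{z\in\mathbb V^\perp:\|z\|=t\}$. If $m=1$, then $\mu(t)$ equals $0$, $1/2$ or $1$ according as $t$ is smaller than, equal to or larger than $\|y\|$. If $m\ge2$, the Laplacian of $\log\|z\|$ is $(m-1)\|z\|^{-2}$, and the divergence theorem gives
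\[
\mu(t)=\frac{m-1}{m+1}\,\Ex\|Z-y/t\|^{-2}
\]
with $Z$ uniform on the unit ball of $\mathbb V^\perp$. This is non-decreasing in $t$, because the volume of the intersection of two balls is non-increasing in the distance of their centers. In both cases $\mu$ is nonnegative and non-decreasing with limit $1$. As $\theta-1/2$ has constant sign on each of these spheres, $\Ex|\theta_1-1/2|\le1/2$.

The projections of $X_1'$ and $X_1$ onto $\mathbb V^\perp$ are spherically symmetric, and the norm of the first is stochastically smaller than the norm of the second. Hence $0\le\Ex(1-\theta(X_1'))\le\Ex(1-\theta(X_1))$, and \eqref{eq:ball} completes the proof.
\end{proof}

We shall use two standard consequences of orthogonal invariance. First, if $u_1,u_2$ are two columns of a Haar distributed orthogonal matrix and $\tr A=0$, then
\begin{equation}
\label{eq:Haar}
\Ex(u_1^\top Au_1)^2=\frac{2\|A\|_F^2}{q(q+2)},\qquad\Ex(u_1^\top Au_2)^2=\frac{\|A\|_F^2}{(q-1)(q+2)} .
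\end{equation}
Second, if $\Pi$ projects onto a subspace which is uniformly distributed among those of dimension $j$ containing a given $x\ne0$, then
\begin{equation}
\label{eq:proj}
\Ex\Pi-\frac jqI_q=\frac{q-j}{q-1}\,T(x).
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Var}]
\emph{Step 1: The upper bound for $h_*$.}
Let $P\in\PP_o$, and let $\Pi$ project onto the range of $S=S(X_1,\ldots,X_k)$, which is uniformly distributed. For $\tr A=0$,
\[
h_*(\exp(A),S)=\frac qm\Bigl(-\tr(A\Pi)+\frac12\|\Pi A(I_q-\Pi)\|_F^2\Bigr)+O(\|A\|^3).
\]
Together with \eqref{eq:Haar} this gives
\begin{equation}
\label{eq:dualscore}
\Psi(S)=\frac qm\Bigl(\Pi-\frac rqI_q\Bigr),\qquad d_{h_*}=\frac{qr}{(q-1)(q+2)} .
\end{equation}
Put $R_i:=\|X_i\|$. Since $\|(I_q-\Pi)X_1\|=D$, we have $X_1^\top\Psi(S)X_1/R_1^2=1-qD^2/(mR_1^2)$. With $w_i=w_i(R_1,\ldots,R_k)$ from Lemma~\ref{lem:distance} and $g(R_1):=\Ex(w_1\,|\,R_1)\in[0,1]$, it follows that $\gamma=qg/(q-1)$ and $W=(k/r)g$.

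Fix $s\ge0$, and let $t:=\Pr(g(R_1)>s)$. The number $K$ of indices $i$ with $g(R_i)>s$ has distribution $\mathrm{Bin}(k,t)$. By symmetry and Lemma~\ref{lem:distance},
\begin{align*}
\Ex(g(R_1)-s)^+&=\frac1k\,\Ex\sum_{i=1}^kw_i1_{[g(R_i)>s]}-st\ \le\ \frac{\Ex\min(K,k-1)}k-st\\
&=t-\frac{t^k}k-st\ =\ \int_0^t(1-u^r-s)\,du\ \le\ \int_0^1(1-u^r-s)^+\,du .
\end{align*}
Integration over $s$ yields
\[
V(h_*,P)=\frac{k^2}{r^2}\,\Ex g(R_1)^2\le\frac{k^2}{r^2}\int_0^1(1-u^r)^2\,du=\frac{2k}{2k-1}.
\]

\noindent\emph{Step 2: Gaussian scale mixtures.}
Let $h$ be any regular loss, and let $X_i=\sigma_iG_i$ with independent, identically distributed scales $\sigma_i>0$, independent of the standard Gaussian vectors $G_i$. By (L1), the derivative of $t\mapsto L_h(\exp(tA),P)$ is $-\Ex\langle A,\Psi(e^{-tA/2}Se^{-tA/2})\rangle$. We differentiate once more at $t=0$, letting the derivative act on the Gaussian densities of the vectors $e^{-tA/2}G_i$. For $\tr A=0$ this gives $d_h\|A\|_F^2=(k/2)\,\Ex\bigl(\langle A,\Psi(S)\rangle\,G_1^\top AG_1\bigr)$. By \eqref{eq:Haar},
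\begin{equation}
\label{eq:mixture}
d_h=\frac{k\,\Ex\bigl(\gamma(\|X_1\|)\|G_1\|^2\bigr)}{q(q+2)},\qquad
V(h,P)=\frac{q^2\,\Ex\gamma(\|X_1\|)^2}{\bigl[\Ex\bigl(\gamma(\|X_1\|)\|G_1\|^2\bigr)\bigr]^2}\quad\text{if }d_h>0 .
\end{equation}

\noindent\emph{Step 3: Least favorable scales.}
The function $\phi$ in \eqref{eq:spectral} is differentiable. If $M$ has $r$ distinct nonzero eigenvalues, with unit eigenvectors $u_1,\ldots,u_r$ in decreasing order, then
\[
\Psi(M)=\sum_{j=1}^r\partial_j\phi(\xi(I_q,M))\,u_ju_j^\top-c_oI_q .
\]
Scale invariance gives $\sum_j\partial_j\phi\equiv qc_o$. If $c_o=0$, then $\phi$ is constant by monotonicity, and $V=\infty$. So let $c_o>0$.

The convex function $\phi_\infty$ is differentiable almost everywhere. Hence there is an infinite set of real numbers such that $\phi_\infty$ is differentiable at each $r$-tuple of distinct members; a sequence of independent uniform random numbers will do. At decreasing tuples its gradient belongs to the compact set
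\[
\Gamma:=\Bigl\{v\in\R^r:v_1\ge\cdots\ge v_r\ge0,\ \sum_jv_j=qc_o\Bigr\}.
\]
Partition $\Gamma$ into finitely many sets of diameter at most $1/\nu$, and colour the $r$-subsets accordingly. Ramsey's theorem provides a set $\mathcal Z_\nu$ of $\nu$ numbers all of whose $r$-subsets have the same colour. Along a subsequence $\nu\to\infty$, the corresponding gradients converge uniformly to a single vector $v\in\Gamma$.

Let $U_1,\ldots,U_k$ be independent and uniform on $(0,1)$, and independent of the $G_i$. Let $\zeta_i$ be the $\lceil\nu U_i\rceil$-th smallest element of $\mathcal Z_\nu$, and put $\sigma_i:=\exp(n\zeta_i/2)$. The $\zeta_i$ are distinct with probability at least $1-k^2/\nu$. On this event let $\zeta\in\R^r$ contain the $r$ largest of them in decreasing order, and let $n\to\infty$. We subtract the point with the smallest scale and apply Lemma~\ref{lem:graded}. It shows that $\xi(I_q,S)/n\to\zeta$ and $\sum_{i\le j}u_iu_i^\top\to\Pi_j$, the projection onto the span of the $G_i$ with the $j$ largest values $U_i$. Since $\phi(n\,\cdot)/n\to\phi_\infty$ pointwise, the convergence theorem for gradients of convex functions (Rockafellar, 1970, Theorem~24.5) yields $\nabla\phi(\xi(I_q,S))\to\nabla\phi_\infty(\zeta)$.

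Now let first $n\to\infty$ and then $\nu\to\infty$. As $\Psi$ is bounded, we obtain with $v_{r+1}:=0$ that
\[
\Psi(S)\ \to\ \sum_{j=1}^r(v_j-v_{j+1})\Bigl(\Pi_j-\frac jqI_q\Bigr)\qquad\text{in }L^2 .
\]
We take conditional expectations given $(U_1,G_1)$ and use \eqref{eq:proj}. This shows that $\gamma(\|X_1\|)$ converges in $L^2$ to
\[
\sum_{j=1}^r(v_j-v_{j+1})\,\frac{q-j}{q-1}\,\frac jk\,f_j(U_1),\qquad
f_j(u):=\frac kj\,\Pr(U_1\text{ is among the $j$ largest}\mid U_1=u).
\]
The coefficients are nonnegative and not all zero. So the limit is a positive multiple of $f(U_1)$ for a convex combination $f$ of the probability densities $f_1,\ldots,f_r$. Since $\Ex\|G_1\|^2=q$, \eqref{eq:mixture} implies that
\[
\sup_{P\in\PP_o}V(h,P)\ge\int_0^1f(u)^2\,du .
\]
Now $f_j$ is the density of a randomly chosen one of the $j$ largest $U_i$. So $f$ is stochastically larger than $f_r$. Since $f_r(u)=(k/r)(1-(1-u)^r)$ is increasing, $\int ff_r\ge\int f_r^2$, and the Cauchy--Schwarz inequality gives $\int f^2\ge\int f_r^2=2k/(2k-1)$. Together with Step~1 this proves the minimax statement.

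For the generalized Tyler loss, $\phi_\infty(b)=q\max_jb_j$ and $v=qe_1$. Hence $f(u)=f_1(u)=ku^{k-1}$ and $\int f^2=k^2/(2k-1)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Gauss}]
The mean $\bar X$ of $X_1,\ldots,X_k$ is independent of the residuals $X_i-\bar X$. Given $\bar X$ and $Y:=X_1-\bar X$, the range of $S$ is therefore uniformly distributed among the $r$-dimensional subspaces containing $Y$. By \eqref{eq:proj} and \eqref{eq:dualscore},
\[
W(\|X_1\|)\,T(X_1)=(k/r)\,\Ex\bigl(T(Y)\,|\,X_1\bigr).
\]
Corresponding components of $Y$ and $X_1$ have correlation $\sqrt{r/k}$. The entry $T_{12}$ is an even, centered and scale-invariant function. Let $\pi_j$ be the fraction of its variance carried by the Hermite polynomials of degree $2j$, $j\ge1$. By Mehler's formula, the conditional expectation multiplies this component by $(r/k)^j$. Hence
\[
V(h_*,P)=\sum_{j\ge1}(r/k)^{2j-2}\pi_j\le\pi_1+(r/k)^2(1-\pi_1).
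\]
The component of degree two of $T_{12}(x)$ is $x_1x_2/(q+2)$, and the variance of $T_{12}$ is $1/(q(q+2))$. Thus $\pi_1=q/(q+2)$, and the claim follows.
\end{proof}

\section*{List of notation and assumptions}

\paragraph{Dimensions} $q$ is the dimension and $k$ the order; $r=\min(k-1,q)$, and $m=q-k+1$ for $k\le q$.

\paragraph{Losses} A convex loss is equivariant (L1), is geodesically convex (L2) and has bounded slopes (L3). A regular loss is in addition scale-invariant and twice differentiable as specified in Section~\ref{sec:Var}. The dual loss with $\tau=\tau_{k,q}$ is $h_*$.

\paragraph{Performance} $\eps^*(h,P)$ is the breakdown point, with maximum $\eps_{k,q}$ at smooth $P$. For $P\in\PP_o$, $V(h,P)$ is the asymptotic variance relative to Tyler's estimator with known center.

\end{document}
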